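# Online Sparse PCA from a Cold Start: Optimal Element-wise Rules and Their Exact Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples an element-wise online algorithm needs to find a sparse principal component when it starts with no information about it. Each coordinate may remember its whole history and apply any time-varying nonlinearity, while different coordinates interact through a few normalized, slightly noisy projections of each sample. For a $k$-sparse spike of strength $\omega$ in dimension $p$, this class has a sharp threshold $n_*$ at every polynomial sparsity level. Below it, every rule has vanishing overlap with the spike. Above it, an explicit rule with $O(p)$ memory and $O(p)$ work per sample recovers the spike exactly. For $k\ge p^{1/4}$,
$$n_*\sim\frac{2k^2}{\omega^2}\log\Big(1+\frac{p\log k}{2k^2}\Big).$$
When $k\gg\sqrt{p\log p}$, the threshold is $p\log k/\omega^2$, and no nonlinearity improves on a linear iteration thresholded once at the end. When $k\asymp\sqrt p$, it is of order $p\log\log p$, whereas the known guarantees for Oja's method and diagonal thresholding are of order $p\log p$.

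## I. Introduction

Let $y_1,y_2,\ldots\in\mathbb R^p$ be a stream from the spiked covariance model
$$y_t=\sqrt\omega\,c_t\,v+a_t, \tag{1}$$
where $\omega>0$ is fixed, and the $c_t\sim\mathcal N(0,1)$ and $a_t\sim\mathcal N(0,I_p)$ are independent. The entries $v^i$ of the spike are i.i.d. They equal $0$ with probability $1-\rho$ and $\pm k^{-1/2}$ with probability $\rho/2$ each, where $\rho=k/p$. We write $S$ for the support of $v$, and let $p\to\infty$ with $k=p^{\alpha+o(1)}$ and $\alpha\in(0,1)$.

Offline, exhaustive search finds $v$ from $O(k\log p)$ samples. Diagonal thresholding uses order $k^2\log p$ samples [2], [3]. For $k\ll\sqrt p$, covariance thresholding lowers this to order $k^2\log(p/k^2)$, but it works with the full sample covariance matrix [4].

For the online problem, Wang and Lu [1] studied Oja's method [5] with an element-wise nonlinearity after each step. They described its dynamics by a PDE (see also [6]) and found that soft thresholding improves the steady state. Their analysis takes $k$ proportional to $p$ and assumes an initial estimate that is already correlated with $v$. It leaves open whether a nonlinearity helps to *find* the spike, and which nonlinearity is best.

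From a random start, the block power method [7] and Oja's method use order $p\log p$ samples. The sharp threshold for the latter was found in [8]. Streaming sparse PCA has been analyzed with repeated truncation [9] and with one final thresholding step [10], and Bayesian mini-batch updates were studied in [11]. To our knowledge, the best cold-start guarantee for (1) with one pass and linear memory is of order $\min(k^2,p)\log p$.

Existing lower bounds do not settle the question. The optimality theory of first-order methods [12], [13] allows only a bounded number of iterations. The query bounds of [14] concern dense spikes, and the memory–sample tradeoff of [15] is vacuous at linear memory.

In this paper, we optimize over all element-wise rules and find the exact threshold:

| Sparsity | $\omega^2n_*$, to leading order |
|---|---|
| $\alpha\le1/4$ | $4(1-\sqrt\alpha)^2\,k^2\log p$ |
| $1/4<\alpha<1/2$ | $2(1-2\alpha)\,k^2\log p$ |
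| $k\asymp\sqrt p$ | $2k^2\log\log p$ |
| $k\gg\sqrt{p\log p}$ | $p\log k$ |

The first two rows correspond to the sparse detection boundary of Ingster [16] and Donoho and Jin [17]. Jin, Ke and Wang [18] met this boundary in analyzing one offline method, screening followed by PCA. Here it limits an entire class of adaptive algorithms.

Our converse bounds the growth of information recursively, as in [14]. The main difficulty is that the stream determines $v$ long before time $n_*$, so the likelihood of the full data gives no useful bound. We instead separate the coordinates with a Gaussian Brascamp–Lieb inequality, applied one sample at a time.

Section II defines the algorithms. Section III states the results and proves the converse. Section IV constructs the optimal rules.

## II. Element-wise Online Algorithms for Sparse PCA

Fix a number of projections $d=p^{o(1)}$ and a noise floor $\sigma=p^{-o(1)}$ with $\sigma\to0$. An *element-wise rule* is a family of measurable maps $f_{t,i}$, which may depend on $p,k,\omega$ and a shared random seed. Before sample $t$ arrives, coordinate $i$ chooses its weights
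$$x_t^i=f_{t,i}(y_1^i,\ldots,y_{t-1}^i;\,u_1,\ldots,u_{t-1})\in\mathbb R^d. \tag{2}$$
Let $X_t$ be the $p\times d$ matrix with these rows. It is *feasible* if $\|X_t\|_{\rm op}^2\le1-\sigma^2$. In that case all coordinates receive
$$u_t=X_t^Ty_t+(I_d-X_t^TX_t)^{1/2}g_t, \tag{3}$$
where $g_t\sim\mathcal N(0,I_d)$ is fresh noise. An infeasible choice ends the run, and we set $X=0$ from that step on. Performance is measured by the overlap
$$Q_t=X_t^Tv.$$
For $d=1$ and $\|x_t\|\to1$, this is asymptotically the cosine similarity, and the noise in (3) vanishes.

The noise prevents the length of $x_t$ from serving as a hidden channel. Some such restriction is necessary. If $\|x_t\|$ were announced exactly, its digits could carry the whole previous sample, and the class would contain exhaustive search.

We can still allow a good deal of global control. A *capped rule with feedback* may also use a string of $p^{o(1)}$ bits that is an arbitrary function of $v$, the entire stream and the noise $g_t$. For these rules, feasibility also requires $\|x_t^i\|\le p^{o(1)}/\sqrt k$, so that no weight greatly exceeds the entries of $v$.

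**Example 1.** In our scaling, the recursion of [1] is
$$x_{t+1}=\eta\big(x_t+(\tau/p)\,u_ty_t\big)/N_t,\qquad \eta(x)=x-p^{-3/2}\phi(\sqrt p\,x).$$
If $N_t$ is computed from $u_1,\dots,u_t$, this is an element-wise rule for any time-varying $\tau$ and $\phi$.

One can instead use the measured norm, rescaling whenever $\|x_t\|^2$ would leave $[1-3\sigma^2,1-\sigma^2]$. For bounded $\tau$ and $\phi$, the squared norm moves by $O(\log p/p)$ per step with high probability. The rescalings over $O(p\log p)$ steps then take $p^{o(1)}$ bits of feedback, so this version is covered while it obeys the cap. Exact renormalization at every step with a noiseless $u_t$, as written in [1], lies outside the model.

**Example 2.** The maps (2) can implement momentum, dual averaging, coordinate-wise adaptive step sizes, mini-batches and diagonal thresholding. Taking $d>1$ allows several weight vectors at once. Feedback allows restarts and data-dependent truncation levels.

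## III. Dynamics in High Dimensions: Fundamental Limits

### A. The Main Result

Define
$$\mu_t^2=\frac{\omega^2t}{2k^2},\qquad n_*=\frac{2k^2\mu_*^2}{\omega^2},\qquad 
\mu_*^2=\begin{cases}\log\Big(1+\dfrac{p\log k}{2k^2}\Big),&\alpha>1/4,\\[2mm] 2(1-\sqrt\alpha)^2\log p,&\alpha\le1/4.\end{cases} \tag{4}$$
"With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $p$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that every element-wise rule, and every capped rule with feedback, satisfies w.h.p.*
$$\max_{t\le(1-\varepsilon)n_*}\|Q_t\|^2\le p^{-c}.$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an element-wise rule with $d=1$ whose weight vector, after at most $(1+\varepsilon)n_*$ samples, equals $\pm(1-\sigma)v$ w.h.p. The rule stores $O(p)$ numbers and uses $O(p)$ operations per sample.*

**Remark 1.** Formula (4) has a simple heuristic reading. A coordinate learns whether it lies in $S$ from its own variance, at signal-to-noise ratio (SNR) $\mu_t^2$. It learns its sign from its correlation with $u$, at an SNR $\gamma$ that grows by $\omega^2Q^2/k$ per sample. The best weights built from both have $Q^2\approx\rho e^{\mu_t^2}\gamma$. Thus
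$$\frac{d\log\gamma}{dt}\approx\frac{\omega^2}{p}e^{\mu_t^2},$$
and $n_*$ is the time at which $\gamma$ has grown by a factor $k$. For $\alpha<1/4$, the factor $e^{\mu_t^2}$ comes from events too rare to occur and must be truncated.

**Remark 2.** For $k\le\sqrt p/\log p$, we have $n_*\asymp k^2\log(p/k^2)$. One pass with linear memory therefore matches the order of offline covariance thresholding.

In the rest of this section, $n=\lfloor(1-\varepsilon)n_*\rfloor$. Note that $n\ge k$ for large $p$.

### B. A Single Coordinate

Put $\nu=\omega/k$. Let $P_0$ and $P_1$ be the laws of i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,1+\nu)$ sequences, and let $W_t$ be their likelihood ratio $dP_1/dP_0$ after $t$ terms. For fixed $s>0$ and $t=O(n_*)$,
$$E_0W_t^{1+s}=\big[(1+\nu)^s(1-s\nu)\big]^{-t/2}=(1+o(1))\,e^{s(1+s)\mu_t^2/2}. \tag{5}$$

**Lemma 1.** *There are constants $w,c>0$ and $s\in(0,1]$ such that $\bar\pi=\rho p^w$ and $\chi_t=p^{w(1-s)}E_0W_t^{1+s}$ satisfy, for large $p$:*

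1. *$1/k\le\bar\pi\le p^{-c}$ and $\chi_n\le1/\rho$;*
2. *$P_1(\max_{t\le n}W_t>p^w)=o(1/k)$;*
3. *$\dfrac{n\bar\pi}{k^2}\exp\Big((1+\varepsilon/2)\dfrac{\omega^2}{p}\displaystyle\sum_{t\le n}\chi_t\Big)\le p^{-c}$.*

*Proof.* Write $\mu_n^2=(2\varrho+o(1))\log p$. By Doob's inequality and (5), the probability in item 2 is at most
$$p^{-ws'+s'(1+s')\varrho+o(1)}\quad\text{for every fixed }s'>0. \tag{6}$$

Suppose $\alpha\ge1/2$, so that $\varrho=0$. Take $s=1$ and $0<w<\min(1-\alpha,\alpha\varepsilon/2)$. Item 1 is immediate, and item 2 follows with $s'$ large. By convexity of the exponential,
$$\frac{\omega^2}{p}\sum_{t\le n}\chi_t=(1+o(1))\frac{2k^2}{p}\big(e^{\mu_n^2}-1\big)\le(1-\varepsilon+o(1))\log k.$$
Also $n\bar\pi/k^2\le p^{w+o(1)}/k$, because $n\le p\log k/\omega^2$. This gives item 3.

Suppose $\alpha<1/2$. Then $\varrho$ is $(1-\varepsilon)(1/2-\alpha)$ or $(1-\varepsilon)(1-\sqrt\alpha)^2$, and in both cases $\sqrt\varrho+\sqrt\alpha<1$. We can therefore choose
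$$\max\big(\varrho+2\sqrt{\alpha\varrho},\ 1-2\alpha\big)<w<1-\alpha.$$
This gives the bounds on $\bar\pi$. With $s'=(w-\varrho)/(2\varrho)$, the exponent in (6) tends to $-(w-\varrho)^2/(4\varrho)<-\alpha$, which gives item 2.

Now take $s=\min\{1,\sqrt\alpha/(1-\sqrt\alpha)\}$. The exponent of $p$ in $n\chi_n/p$ tends to
$$2\alpha-1+w(1-s)+s(1+s)\varrho.$$
This vanishes at $w=1-\alpha$, $\varepsilon=0$, so it is negative for our choices. Hence $n\chi_n/p\to0$, and the remaining claims follow. ∎

Call a scalar process $(\zeta_l)_{l\le t}$ *$\gamma$-drifted* if, in some filtration, $\zeta_l$ has conditional law $\mathcal N(m_l,1+\nu)$, where $m_l$ is predictable and $\sum_lm_l^2\le\gamma$. Let $\mathcal E_\gamma F$ be the supremum of $EF(\zeta)$ over all such processes. Let $\mathcal G$ be the set of paths with $\max_{l\le t}W_l\le p^w$.

**Lemma 2.** *Let $t\le n$, let $\gamma=o(1)$, and let $\zeta$ be $\gamma$-drifted. If $0\le F\le1$, then*
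$$EF\le2E_1F+e^{-1/(8\gamma)}. \tag{7}$$
*If $F$ is bounded and vanishes outside $\mathcal G$, then*
$$|EF-E_1F|\le(1+o(1))\sqrt{\chi_t\,\gamma\,E_0F^2}. \tag{8}$$

*Proof.* Let $D=\exp\sum_lm_l(\zeta_l-m_l/2)/(1+\nu)$, and let $\tilde E$ denote expectation after reweighting by $1/D$. Under this measure $\zeta$ has law $P_1$.

Under the original measure, $\log D$ is a conditionally Gaussian martingale of total variance at most $\gamma$, plus a term at most $\gamma/2$. So $P(D>2)\le e^{-1/(8\gamma)}$, which gives (7).

By Cauchy–Schwarz,
$$|EF-E_1F|^2=|\tilde E\,F(D-1)|^2\le E_0F^2\cdot p^{w(1-s)}\,\tilde E\big[W_t^s(D-1)^2\big].$$
Reweight once more, by $W_t^s/E_0W_t^{1+s}$. Each $\zeta_l$ is now conditionally $\mathcal N(0,(1+\nu)/(1-s\nu))$. The $l$th factor of $D$ has conditional mean at least $1$ and conditional second moment $e^{(1+O(\nu))m_l^2}$. The mean of $(D-1)^2$ is therefore at most $e^{(1+O(\nu))\gamma}-1=(1+o(1))\gamma$. ∎

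### C. Decoupling the Coordinates

We use the following Gaussian Brascamp–Lieb inequality [19]. If a Gaussian law $R$ on $\mathbb R^p$ has correlation matrix at most $rI$, then for nonnegative $F_i$,
$$E_R\prod_iF_i(\zeta^i)^{1/r}\le\prod_i(E_RF_i)^{1/r}.$$
By duality [20], every law $P$ on $\mathbb R^p$ satisfies
$$\sum_i\mathrm{KL}(P_i\|R_i)\le r\,\mathrm{KL}(P\|R), \tag{9}$$
where subscripts denote marginals.

The next lemma extends this to adaptive dynamics. Sums over coordinates concentrate as if the coordinates were independent, provided that each is assigned its worst-case drift.

**Lemma 3.** *Draw $v$ from the prior. Suppose that, given $v$ and $\zeta_1,\dots,\zeta_{l-1}$, the vector $\zeta_l\in\mathbb R^p$ is Gaussian with correlation matrix at most $rI$ and marginals $\mathcal N(v^ib_l,\,1+\omega(v^i)^2)$. Here the scalar $b_l$ is a function of $v$ and the past. For bounded functions $H_i(v^i,\zeta^i)$ of the coordinate paths up to time $t$, put*
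$$B=\sum_i\Big[(1-\rho)E_0e^{H_i(0,\cdot)}+\frac\rho2\sum_\pm\mathcal E_\gamma e^{H_i(\pm k^{-1/2},\cdot)}-1\Big].$$
*Then, for every $\lambda>0$,*
$$P\Big(\sum_iH_i\ge B+r\lambda,\ \ \sum_{l\le t}b_l^2\le k\gamma\Big)\le e^{-\lambda}.$$

*Proof.* Set $b_l=0$ from the first step at which $\sum b_l^2$ would exceed $k\gamma$. This does not affect the paths in the stated event, so we may assume that the budget always holds.

Fix $v$ and call the law of the process $R$. Let $P'$ be its tilt by $\exp(\sum_iH_i/r)$. For each $i$, define a law $R^i$ one step at a time. Draw $\zeta_l^i$ from its $R$-conditional law given the full past. Then draw the other entries from their $P'$-conditional law given the past and $\zeta_l^i$.

By the chain rule, $\mathrm{KL}(P'\|R^i)$ is the sum over $l$ of the expected divergences between the one-step $i$th marginals of $P'$ and $R$. Applying (9) at each step gives
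$$\sum_i\mathrm{KL}(P'\|R^i)\le r\,\mathrm{KL}(P'\|R).$$
The Gibbs variational principle now yields
$$r\log E_Re^{\sum_iH_i/r}=\sum_iE_{P'}H_i-r\,\mathrm{KL}(P'\|R)\le\sum_i\log E_{R^i}e^{H_i}.$$

Under $R^i$, the path $\zeta^i$ has law $P_0$ if $v^i=0$ and is $\gamma$-drifted otherwise. So the $i$th term has an upper bound depending only on $v^i$. Exponentiate and average over the independent $v^i$. Jensen's inequality and $1+x\le e^x$ give $E e^{\sum_iH_i/r}\le e^{B/r}$. Markov's inequality finishes the proof. ∎

### D. Proof of Theorem 1

Condition on the seed. For a rule with feedback, first replace the feedback by a fixed string. We may assume that $\|x_t^i\|^2\le1-\sigma^2$ on every input, since shrinking a longer row affects only a step at which the run would have ended. Define the innovations
$$\zeta_t^i=\frac{y_t^i-\langle x_t^i,u_t\rangle}{\sqrt{1-\|x_t^i\|^2}}.$$
Given the sequence $u$, the weight $x_t^i$ is a function of $\zeta_1^i,\dots,\zeta_{t-1}^i$ alone.

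**Step 1: a stopping time.** Let $\delta=\varepsilon/8$ and $\Lambda=p^\kappa$. Define the nondecreasing deterministic sequences
$$\gamma_0=\frac{\Lambda^{10}n\bar\pi}{k^2},\qquad \gamma_t=\gamma_{t-1}\Big(1+(1+4\delta)\frac{\omega^2\chi_t}{p}\Big),\qquad A_t=k\rho\chi_t\gamma_{t-1}+\Lambda^4\bar\pi .$$
By Lemma 1, we can fix $\kappa>0$ so small that
$$\gamma_n\le\Lambda^{-20},\qquad\bar\pi\le\Lambda^{-2},\qquad k\ge\Lambda^{20}.$$

A rule can place a large weight on $S$ by luck, which matters while $A_t$ is small. To account for this, let $Z_t=\max_{i\in S}\|x_t^i\|^2$ if $A_t<\Lambda^4$, and $Z_t=0$ otherwise. Put $b_t=\omega\langle Q_t,u_t\rangle$.

Let $T$ be the first $t\le n$ at which one of the following fails, with $T=\infty$ if there is none.

- **(C1)** $\|v\|^2\le2$ and $X_t$ is feasible.
- **(C2)** $\sum_{l<t}b_l^2\le k\gamma_{t-1}$.
- **(C3)** $k\|Q_t\|^2\le(1+\delta)A_t+\Lambda^7Z_t$.
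- **(C4)** $\sum_{l\le t}Z_l\le\Lambda^2n\bar\pi$.

Each condition is determined before sample $t$. Since $\rho\chi_n\le1$, condition (C3) implies $\|Q_t\|^2\le\Lambda^{-12}$. Also $\|v\|^2\le2$ w.h.p. It therefore suffices to show that, w.h.p., either $T=\infty$ or (C1) fails at $T$.

From time $T$ on, set $b_t=0$, ignore feasibility, and feed the rule artificial data: $u_t\sim\mathcal N(0,I_d)$ and $\zeta_t^i\sim\mathcal N(0,1+\omega(v^i)^2)$, all independent. Call the resulting law $P$.

**Step 2: condition (C2).** Summing (C3) and using (C4), we get
$$\frac{\omega^2}{k}\sum_{l<t\wedge T}\|Q_l\|^2\le\frac{1+\delta}{1+4\delta}(\gamma_{t-1}-\gamma_0)+o(\gamma_0)\le(1-2\delta)\gamma_{t-1}. \tag{10}$$
For $l<t\wedge T$, the variable $b_l/\sqrt k$ is conditionally centered Gaussian with variance
$$V_l=\omega^2\|Q_l\|^2(1+\omega\|Q_l\|^2)/k.$$
By (10), these variances sum to at most $(1-\delta)\gamma_{t-1}$. Since $\chi_n/p\le1/k$ and $n\bar\pi\ge1$, each satisfies
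$$V_l\le C\big(\chi_n\gamma_{t-1}/p+\Lambda^7/k^2\big)\le\gamma_{t-1}/\Lambda^2.$$
The Chernoff bound for a sum of conditionally Gaussian squares gives
$$P(T=t,\ \text{(C2) fails})\le e^{-c\Lambda^2}. \tag{11}$$

**Step 3: making $u$ independent of the spike.** Before time $T$, the pair $(y_t,u_t)$ is conditionally centered Gaussian. Dropping the time index, its covariance $\Sigma$ has blocks
$$\operatorname{Cov}(y)=I+\omega vv^T,\qquad\operatorname{Cov}(y^i,u)=x^i+\omega v^iQ,\qquad\operatorname{Cov}(u)=I+\omega QQ^T.$$
We have $\Sigma\succeq(\sigma^2/3)I$, because the variance of $\langle z,y\rangle+\langle z',u\rangle$ is at least $\|z+Xz'\|^2+\sigma^2\|z'\|^2$.

Define a second law $R$ by using a different covariance $\Sigma'$ before time $T$. Keep the off-diagonal entries of $\operatorname{Cov}(y)$, and set
$$\operatorname{Cov}(u)=I,\qquad\operatorname{Cov}(y^i,u)=\tilde x^i:=x^i+\omega v^i\sqrt{1-\|x^i\|^2}\;Q,$$
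$$\operatorname{Var}(y^i)=\|\tilde x^i\|^2+(1-\|x^i\|^2)\big(1+\omega(v^i)^2\big).$$
Subtracting entries and using $\sum_i\|x^i\|^2\le d$, we find
$$\|\Sigma-\Sigma'\|_F^2\le Cd\Big(\|Q\|^4+\frac{\|Q\|^2}{k}+\frac{\max_{i\in S}\|x^i\|^2}{k^2}\Big). \tag{12}$$
This is $o(\sigma^4)$, so $\Sigma'$ is positive definite.

The one-step likelihood ratio has second moment $\det(I-M^2)^{-1/2}$ under $R$, where $M=\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I$. This is at most $\exp(C\sigma^{-4}\|\Sigma-\Sigma'\|_F^2)$.

The maximum in (12) at time $l$ is at most $Z_l+A_l$, and $\sum_{l<T}(Z_l+A_l)/k^2=O(\gamma_n)$. Together with (10) and (C3), this bounds the sum of the exponents over $l<t\wedge T$ by
$$p^{o(1)}\gamma_n(A_t+\Lambda^7)\le(A_t+1)/\Lambda^{12}.$$
By Cauchy–Schwarz, every event $\mathcal A$ determined before sample $t$ satisfies
$$P(\mathcal A)^2\le e^{(A_t+1)/\Lambda^{12}}\,R(\mathcal A). \tag{13}$$

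Under $R$, each $u_t$ is standard Gaussian and independent of $v$ and the past. We may therefore condition on the entire sequence $u$ without changing the prior or the remaining transition kernels. The innovations then have conditional marginals
$$\zeta_t^i\sim\mathcal N\big(v^ib_t,\ 1+\omega(v^i)^2\big).$$
Before $T$, the covariance of $y_t$ given $u_t$ has norm at most $2+2\omega$ and diagonal at least $\sigma^2$. Thus Lemma 3 applies with $r=(2+2\omega)/\sigma^2=p^{o(1)}$.

**Step 4: condition (C3).** Fix $t$ and a unit vector $e\in\mathbb R^d$. Work under $R$ given $u$, with paths up to time $t-1$. Write $x=X_te$, $A=A_t$ and $\gamma=\gamma_{t-1}$, and set
$$\lambda=\Lambda+\frac A{\Lambda^2},\qquad\beta=\frac{A}{\Lambda^3+A},\qquad\theta=\frac{\sqrt A}{2\beta}.$$
Since $A\ge\Lambda^4\bar\pi$, we have $\bar\pi=o(\beta)$.

Call coordinate $i$ *large* if $\theta|x^i|>1/\log p$. Call it *regular* if it is not large and its path lies in $\mathcal G$.

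*Regular coordinates.* Let $z_i=\theta x^i\mathbf 1\{i\text{ regular}\}$. Apply Lemma 3 with $H_i=-\beta z_i^2$ off the support and $H_i=\operatorname{sgn}(v^i)z_i$ on it.

The functions $e^{\pm z_i}-1$ vanish outside $\mathcal G$, and $\rho E_1(\cosh z_i-1)\le\bar\pi E_0z_i^2$. By (8), the $i$th term of $B$ is at most
$$-(1-o(1))\beta E_0z_i^2+\bar\pi E_0z_i^2+(1+o(1))\rho\sqrt{\chi_t\gamma E_0z_i^2}\ \le\ (1+o(1))\frac{\rho^2\chi_t\gamma}{4\beta}.$$
The last inequality maximizes over $E_0z_i^2$, so it holds for every rule. Hence $B\le(1+o(1))A/(4\beta)$.

Moreover, $r\lambda=o(A/\beta)$, and feasibility gives $\beta\sum_iz_i^2\le\beta\theta^2=A/(4\beta)$. Dividing by $\theta$, we conclude that outside an event of probability $e^{-\lambda}$, conditions (C1) and (C2) imply
$$\sum_{i\in S\text{ regular}}\operatorname{sgn}(v^i)\,x^i\le(1+o(1))\sqrt A. \tag{14}$$

*The other coordinates.* Let $N$ count the coordinates in $S$ that are not regular. Apply Lemma 3 with $H_i=-8\bar\pi\mathbf 1\{i\text{ large}\}$ off the support and $H_i=\mathbf 1\{i\text{ not regular}\}$ on it.

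By (7) and Lemma 1,
$$\rho\,\mathcal E_\gamma\mathbf 1\{i\text{ not regular}\}\le2\bar\pi P_0(i\text{ large})+o(1/p),$$
and so $B\le1$. A feasible $x$ has at most $\theta^2\log^2p$ large entries, and $\theta^2\le A+\Lambda^6/A$. Outside another event of probability $e^{-\lambda}$, conditions (C1) and (C2) therefore imply
$$N\le8\bar\pi\theta^2\log^2p+1+r\lambda\le\Lambda^3+A/\Lambda.$$

If $A\ge\Lambda^4$, these coordinates contribute at most $\sqrt N=o(\sqrt A)$ to $\sum_{i\in S}|x^i|$. Otherwise they contribute at most $N\sqrt{Z_t}\le2\Lambda^3\sqrt{Z_t}$. Combining this with (14),
$$\sqrt k\,\langle e,Q_t\rangle\le(1+o(1))\sqrt A+2\Lambda^3\sqrt{Z_t}.$$

Let $e$ range over a $(1/\log p)$-net of the unit sphere, of size $\exp(p^{o(1)})$. The resulting bound on $\|Q_t\|$ implies (C3). Transferring to $P$ by (13),
$$P(T=t,\ \text{(C1), (C2) hold, (C3) fails})\le e^{-\Lambda/3}. \tag{15}$$

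**Step 5: condition (C4).** For a capped rule, (C4) follows from feasibility, because $Z_t\le p^{o(1)}/k\le\Lambda\bar\pi$. The bounds (11) and (15) can be summed over all $t\le n$ and all $\exp(p^{o(1)})$ feedback strings. This proves the theorem for capped rules with feedback.

For a rule without a cap, (C4) can first fail only while $A_t<\Lambda^4$. The factor in (13) is bounded during this period. It is therefore enough to show that such a failure, with (C1) and (C2) holding, has $R$-probability $o(1)$.

Condition on $u$, and switch off the drift as in Lemma 3, with budget $\gamma_n$. By (7) and Lemma 1, w.h.p. all support paths remain in $\mathcal G$ through time $n$. Put $U_t=\sum_iE_0\|x_t^i\|^2$, which depends only on $u$.

If $U_t>\Lambda$, apply Lemma 3 with $H_i=-\|x_t^i\|^2\mathbf 1\{v^i=0\}$. Here $B\le-\Lambda/2$, whereas feasibility requires $\sum_iH_i\ge-d$. So $X_t$ is feasible with probability at most $e^{-\Lambda/(3r)}$. W.h.p. no such time is feasible.

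If $U_t\le\Lambda$, then (7) gives
$$E\sum_{i\in S}\|x_t^i\|^2\,\mathbf 1\{\zeta^i\in\mathcal G\}\le3\bar\pi\Lambda .$$
By Markov's inequality, the sum over these times exceeds $\Lambda^2n\bar\pi$ with probability at most $3/\Lambda$. This completes the proof. ∎

## IV. Optimal Algorithms and the Phase Transition

We now prove Theorem 2. By passing to subsequences, it suffices to treat the cases $k^2=o(p\log p)$ and $k^2\ge cp\log p$.

In each case we compute numbers $z^i$ with the following properties, w.h.p. Off the support, $|z^i|<2\sqrt{\log p}$. On the support, $|z^i|\gg\sqrt{\log p}$, and the signs agree with those of $v$ up to one global sign. The final weights
$$x^i=\frac{1-\sigma}{\sqrt k}\operatorname{sgn}(z^i)\,\mathbf 1\{|z^i|>2\sqrt{\log p}\} \tag{16}$$
then equal $\pm(1-\sigma)v$ and are feasible w.h.p.

### A. One Block of Samples

Hold a feasible vector $x$ fixed for $b\ge p^c$ samples, and put $Q=\langle x,v\rangle$. Let $Y\in\mathbb R^{b\times p}$ and $u\in\mathbb R^b$ collect the samples and outputs. Each coordinate can compute its entry of
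$$h=Y^Tu/\|u\|-\|u\|\,x$$
from running sums.

Let $\mathbf c$ collect the $c_t$. Gaussian regression of the sample noise on the noise in $u$ gives the representation
$$u=\sqrt\omega\,Q\mathbf c+e,\qquad Y=\sqrt\omega\,\mathbf cv^T+\tilde A+(e-\tilde e)x^T,\qquad\tilde e=\tilde Ax+\sqrt{1-\|x\|^2}\,\tilde g. \tag{17}$$
Here $\mathbf c,e,\tilde A,\tilde g$ are independent standard Gaussian arrays, independent of the past. It follows that
$$h=\psi v+g-(Q\psi+G')x,\qquad\psi=\frac{\omega Q\|u\|}{1+\omega Q^2}+\sqrt{\frac{\omega}{1+\omega Q^2}}\;G. \tag{18}$$
In this formula $\psi=\sqrt\omega\langle\mathbf c,u\rangle/\|u\|$, the scalars $G,G'$ are standard Gaussian, and $g=\tilde A^Tu/\|u\|$ is standard Gaussian and independent of $\psi$. We use $O(\log p)$ blocks, so w.h.p. $\|u\|^2=(1+o(1))b(1+\omega Q^2)$ in all of them.

### B. The Sparser Case: Screening and Sign Iteration

Suppose $k^2=o(p\log p)$, so that $\mu_*\to\infty$ and $k^2=o(n_*)$. As in [2], [18], we begin by screening variances. Let $n_1=\lceil(1+\varepsilon/2)n_*\rceil$, $\mu=\mu_{n_1}$ and $\vartheta=\min(2\mu,\sqrt{2\log p})$. Set
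$$\mathcal H=\Big\{i:\ \sum_{t\le n_1}(y_t^i)^2\ge n_1+\vartheta\sqrt{2n_1}\Big\}.$$
Write $\bar\Phi$ for the Gaussian tail. Cramér's moderate deviation estimate for $\chi^2$ variables gives
$$j:=E|\mathcal H\cap S|\sim k\bar\Phi(\vartheta-\mu),\qquad m:=E|\mathcal H|\sim j+p\bar\Phi(\vartheta).$$

We claim that
$$j\ge p^c\qquad\text{and}\qquad J:=j^2/m\gg\log p. \tag{19}$$
Write $\mu^2=(2\varrho+o(1))\log p$.

- If $\vartheta=\sqrt{2\log p}$, then $\varrho\ge1/4$. Together with (4), this gives $\sqrt\varrho>1-\sqrt\alpha$. Hence $j=p^{\alpha-(1-\sqrt\varrho)_+^2+o(1)}\ge p^c$ and $m\sim j$.
- If $\vartheta=2\mu$, then $\varrho\le1/4$, which forces $\alpha>1/4$. Hence $j=p^{\alpha-\varrho+o(1)}\ge p^c$, and
$$\frac{j^2}{p\bar\Phi(2\mu)}\asymp\frac{k^2e^{\mu^2}}{p\mu}\ge\frac{e^{\varepsilon\mu_*^2/2}}{2\mu}\log k\gg\log p.$$

This proves (19).

Split $\mathcal H$ into $\mathcal H_0,\mathcal H_1$ by the parity of $i$. By Gebelein's inequality [21], functions of two distinct support columns have correlation at most $\omega/k$, the bound on their Gaussian correlation. All other columns are independent. Chebyshev's inequality then gives $|\mathcal H_a|\sim m/2$ and $|\mathcal H_a\cap S|\sim j/2$ w.h.p.

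Put $\Gamma=(J/\log p)^{1/4}\to\infty$, and use blocks of length $b=\lceil\Gamma^2k^2/J\rceil$. In block $0$, use weight $1/\sqrt m$ on $\mathcal H_0$. In block $l\ge1$, use weights $\operatorname{sgn}(h^i)/\sqrt m$ on $\mathcal H_{l\bmod2}$, where $h$ comes from the previous block. All other weights are zero, so the rule is feasible w.h.p.

Write the overlap in block $l$ as $M_l/\sqrt{km}$. On the parity class with zero weights, (18) reads $h^i=\psi v^i+g^i$. Given $\psi$, the variable $M_{l+1}$ is thus a sum of about $j/2$ independent signs, each with mean $1-2\bar\Phi(\psi/\sqrt k)$.

By (18), $\psi/\sqrt k$ equals $\Gamma M_l/j$ times a positive factor of order one, plus $O(|G|/\sqrt k)$. Since $j\le k$,
$$\operatorname{sgn}(M_l)\,M_{l+1}\ge c\min(j,\Gamma|M_l|)-\xi_l\sqrt j,$$
where the $\xi_l$ have uniformly sub-Gaussian tails.

The signs of $v$ are independent of $(\mathcal H,S)$, so $|M_0|\ge\Gamma^{-1/3}\sqrt j$ w.h.p. Also, w.h.p., $\xi_l\le(l+1)\Gamma^{1/3}$ for all $l$. Using $\Gamma\le j^{1/4}$, induction shows that the sign of $M_l$ stays fixed and
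$$|M_l|\ge\min\big(cj/2,\ 2^l\Gamma^{1/2}\sqrt j\big),\qquad1\le l\le\lceil\log_2p\rceil.$$
We thus reach $|M_l|\ge cj/2$ using $O(b\log p)=o(k^2)$ samples.

Finally, perform two more iterations with block length $\lceil k^2\rceil$. In both, $\psi$ has the same sign and $\psi^2/k\ge cJ\gg\log p$. For each $i$, let $z^i=h^i$ from the one of these two blocks in which its parity class had zero weights, and apply (16). The total number of samples is $n_1+O(k^2)\le(1+\varepsilon)n_*$.

### C. The Denser Case: A Reweighted Oja's Method

Suppose $k^2\ge cp\log p$, so that $\mu_*=O(1)$ and $n_*\asymp p\log p$. Here the variance and correlation information are collected at the same time.

Fix $0<\varepsilon'\le\varepsilon/2$ with $\alpha(1+2\varepsilon')<1$, and then a sufficiently small constant $\delta>0$. Use a preliminary block of length $\lceil p\sqrt{\log p}\rceil$ with all weights equal to $1/\sqrt{2p}$, and set $z_0=h$. For $l=0,1,\dots$, use blocks of length $b=\lceil\delta p\rceil$ with
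$$x_l^i=\frac{(1-\delta)\,w_l^iz_l^i}{\sqrt{pK_l}},\qquad z_{l+1}=\frac{z_l+\beta_lh_l}{\sqrt{1+\beta_l^2}},\qquad\beta_l^2=\omega^2\delta K_l. \tag{20}$$

For $l<\delta\log p$, take $w_l^i=K_l=1$. Afterwards, let $w_l^i$ be the likelihood ratio $W_{lb}$ evaluated on coordinate $i$'s data from blocks $0,\dots,l-1$, and let $K_l=\exp(\mu_{lb}^2)$.

Stop at the first $L$ with $\sum_{l<L}\beta_l^2\ge(1+\varepsilon')\log k$. Over the first $(1+2\varepsilon/3)n_*$ samples of these blocks, the sum reaches
$$(1+o(1))\frac{2k^2}{p}\big(e^{(1+2\varepsilon/3)\mu_*^2}-1\big)-O(\delta^2\log p)\ \ge\ (1+\varepsilon')\log k.$$
The rule therefore uses at most $(1+\varepsilon)n_*$ samples, and $K_l=O(1)$ throughout.

By (18), we can write $z_l=\Psi_lv+\bar g_l+\Delta_l$, where the three terms accumulate the three terms of $h$. In particular, $\bar g_l\sim\mathcal N(0,I_p)$. The central limit theorem for $\sum_iv^i$ gives $(\log p)^{1/5}\le|\Psi_0|\le\log p$ w.h.p.

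We work on the following further events, which hold w.h.p. for all $l\le L$:

- The scalars $G_l$, $G_l'$ and $\langle v,\bar g_l\rangle$ are at most $(l+1)(\log p)^{1/6}$ in absolute value. The preliminary block counts as $l=0$.
- $\|\bar g_l\|_\infty\le\sqrt{3\log p}$.
- $\max_iw_l^i=p^{o(1)}$, since by (5) these weights have bounded moments of every order.

We show by induction that, uniformly in $l<L$,
$$\|x_l\|=1-\delta+o(1),\qquad\|x_l\|_\infty\le\frac{p^{o(1)}k^{\varepsilon'/2}}{\sqrt p},\qquad Q_l=(1-\delta+o(1))\sqrt{\frac{K_l}{p}}\;\Psi_l. \tag{21}$$

*Growth of the signal.* In any block where (21) holds, (18) and (20) give
$$\Psi_{l+1}=\frac{1+(1-\delta+o(1))\beta_l^2}{\sqrt{1+\beta_l^2}}\,\Psi_l,\qquad(1-C\delta)\beta_l^2\le\log\frac{\Psi_{l+1}^2}{\Psi_l^2}\le\beta_l^2. \tag{22}$$
So $|\Psi_l|$ grows geometrically and dominates the scalar noise terms. Also $\Psi_l^2\le p^{o(1)}k^{1+\varepsilon'}$, and the overlaps stay below $p^{-c}$.

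Assume (21) in the blocks before $l$. Summing the last term of (18) gives
$$\|\Delta_l\|=o(|\Psi_l|),\qquad\|\Delta_l\|_\infty\le p^{o(1)}\Big(1+\frac{\Psi_l^2}{\sqrt p}\Big)\frac{k^{\varepsilon'/2}}{\sqrt p}=o(1).$$
This yields the bound on $\|x_l\|_\infty$. If $w_l\equiv1$, the other two claims in (21) follow at once.

*The weighted blocks.* It remains to control the dependence between $w_l$ and $\bar g_l$. In each block, let $\tilde A^i$ be column $i$ of $\tilde A$, and put $V^i=\|\tilde A^i\|^2-(g^i)^2$. By rotation invariance, the variables $V^i\sim\chi^2_{b-1}$ and $g^i$ are all independent, across coordinates and blocks, and independent of $v$.

Expand the squared norm of column $i$ in (17). Apart from $\langle\tilde e,\tilde A^i\rangle$, which has mean $bx^i$, the cross terms are inner products of independent Gaussian vectors. All of them fluctuate by at most $p^{1/2+o(1)}$ w.h.p. Therefore
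$$\big|\|Y^i\|^2-V^i-b\omega(v^i)^2\big|\le p^{o(1)}\big(1+\sqrt{p/k}+p(x^i)^2\big)\le p^{o(1)}\sqrt k.$$

Define $\tilde w_l^i$ like $w_l^i$, but with $V^i+b\omega(v^i)^2$ in place of $\|Y^i\|^2$. Since $\log W$ is affine in the sum of squares, with slope $O(1/k)$,
$$w_l^i=\tilde w_l^i\big(1+O(p^{o(1)}/\sqrt k)\big).$$

Given $v$, the $\tilde w_l^i$ are independent of each other and of $\bar g_l$, and have bounded moments. Their second moment off $S$ and their mean on $S$ both equal $(1+o(1))K_l$. By Chebyshev's inequality and Gaussian tail bounds, w.h.p. in all weighted blocks,
$$\sum_i(w_l^i\bar g_l^i)^2\sim pK_l,\quad\sum_i(v^i)^2w_l^i\sim K_l,\quad\sum_i(v^iw_l^i)^2=O(1),\quad\Big|\sum_iv^iw_l^i\bar g_l^i\Big|\le p^{o(1)}.$$
In these blocks $p^c\le|\Psi_l|\le p^{1/2-c}$, by (22). Substituting in (20) completes the induction.

For small $\delta$, (22) gives $\Psi_L^2\ge k^{1+\varepsilon'/2}$. Also $\|z_L-\Psi_Lv\|_\infty\le\sqrt{3\log p}+o(1)$. Applying (16) to $z_L$ recovers $v$.

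Both rules keep a bounded number of running sums per coordinate. This proves Theorem 2. ∎

**Remark 3.** If $k\gg\sqrt{p\log p}$, then $K_l\to1$, and the proof works with $w_l^i=K_l=1$ throughout. The recursion (20) is then a mini-batch Oja iteration. In this regime, thresholding only once at the end, as proposed in [10], is asymptotically optimal among all element-wise rules.

## V. Conclusion

We found the exact cold-start sample threshold of element-wise online algorithms for sparse PCA, at every polynomial sparsity level. At the threshold, the best achievable performance jumps from vanishing overlap to exact recovery. Below $k\approx\sqrt{p\log p}$, the optimal rule gains by weighting coordinates according to their variances. Well above it, sparsity only shortens the linear phase from $p\log p/\omega^2$ to $p\log k/\omega^2$ samples.

The converse applies to the model of Section II and to spikes whose nonzero entries have equal magnitude. It does not cover every algorithm with linear memory. Finding the sharp threshold for that larger class, and for unequal magnitudes, is left for future work.
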